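# Detection Boundaries and Minimax Rates for Weak Factors with Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** How weak can a persistent common factor be before its presence or its memory can no longer be learned from an $N\times T$ panel? We first prove an information inequality. In a Gaussian one-factor panel with white noise and random sign loadings, the Fisher information about any parameter of the factor's dynamics is at most a constant multiple of the information in an effective number of series with known loadings. The proof replaces the panel by a sparse random graph. For a fractional factor with memory $d$ and innovation-to-noise ratio $\tau$, detection is governed by $\beta=N\tau^4T^{\max(1,4d)}$. Above the detection boundary we find the minimax rate for $d$, which changes form at $d=1/4$ and at $d=1/2$. An estimator based on time reversal attains the boundary and the rate without knowing the loadings, the signal strength or the serial correlation. It assumes stationary sub-Gaussian errors with a known spectral bound that are independent across four groups of units, memory away from the two critical values, and $N$ at least a power of $\log T$. With several independent factors that are visible at a common scale, it also recovers the number of common trends and the memory groups. The memory of a trend can be estimated even when every estimator of its loadings is asymptotically orthogonal to the truth.

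**JEL-Classification.** C13, C32, C38, C55

## 1 Introduction

A slowly moving common component is often small relative to the noise in each series. A warming trend is hidden by local weather, and a shift in trend productivity by firm-level shocks. Applied researchers want to know whether such a component exists and whether its shocks are permanent. Both are questions about the factors, and the loadings are a nuisance parameter of dimension $N$.

Ammon, Hartl and Tschernig (2026), henceforth AHT, develop principal component theory for factors of heterogeneous memory. They introduce a diminishing-signal regime, in which nonstationary factors have bounded sample variance, and show that differencing can then hide a factor. They also search by simulation for the largest noise level that one Bai–Ng criterion tolerates. Their results do not say how much noise the best procedure tolerates, or whether the memory of a weak factor can still be learned. They leave the estimation of memory groups open. Under diminishing signals the orders of the eigenvalues cannot reveal these groups, because all factor eigenvalues have the same order.

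We study these questions in the model

$$y_t=\Lambda x_t+u_t,\qquad x_{k,t}=\tau_k\,[\psi_k(L)(1-L)^{-d_k}]_+\,\eta_{k,t},\qquad t=1,\dots,T,\quad k=1,\dots,s. \tag{1}$$

The noise scale is normalized to one, and the strengths $\tau_k>0$ may depend on $N$ and $T$ in any way. The paper has three main results.

First, we bound what a panel reveals when its loadings are unknown. Consider one Gaussian factor with an arbitrary covariance matrix $\Gamma$, random sign loadings and Gaussian white noise. The $N$ series carry at most a constant multiple of the Fisher information in $\nu$ series with known loadings, whenever $\nu\ge\sqrt N$ and $N\operatorname{tr}\{\Gamma^2(I+\nu\Gamma)^{-1}\}$ is below an absolute constant. This holds for all $N$ and $T$ and for every parameter of $\Gamma$.

Second, we determine the detection boundary and the minimax rate for the memory. For one factor, put $\beta=N\tau^4T^{\max(1,4d)}$. The factor is undetectable when $\beta$ is small. When $\beta$ is large, the minimax rate for $d$ is $m^{-1/2}$, where

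$$m=\begin{cases}\min\{T^{4/5},\ (N\beta)^{1/(4d)},\ \beta^{1/(2d)}\}, & d>1/2,\\[2pt] \min\{T^{4/5},\ (N\beta)^{1/(4d)},\ \beta^{1/(4d-1)}\}, & 1/4<d<1/2,\\[2pt] \min\{T^{4/5},\ (N\beta)^{4/(5-4d)},\ (T\beta^2)^{4/(5-4d)}\}, & -1/2<d<1/4.\end{cases} \tag{2}$$

The three terms in each line are the prices of unknown short-run dynamics, of noise, and of unknown loadings. The lower bounds hold already under Gaussian white noise. The upper bounds require $N\ge\log^9T$ and allow stationary sub-Gaussian errors with unknown, heterogeneous serial correlation. The errors must have a known spectral bound and be independent across four groups of units. There is no logarithmic gap between the bounds.

Third, the same estimator handles several independent factors. It counts them at the optimal noise level in both regimes of AHT, and recovers the memory groups when all factors are visible at a common scale. Under diminishing signals with only nonstationary factors, it tolerates noise variances $o(\sqrt N\,T)$. The logarithmic Bai–Ng criterion fails at variance $\min\{N,T\}$.

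Section 2 presents the model, the related literature and the estimators. Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 A long-memory factor model with arbitrary signal strength

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_i(\cdot)$ for the $i$th largest singular value, and $\mathrm{TV}$ for total variation distance. The relation $a\asymp b$ means $cb\le a\le Cb$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constants in Section 2.3. In matrix form, (1) reads $Y=\Lambda X+U$, where $Y$ is $N\times T$.

### 2.1 Fractional factors and signal indices

The subscript $+$ in (1) sets the innovations to zero for $t\le0$, as in AHT. We order the factors so that $d_1\ge\dots\ge d_s$. For $s\ge1$ and real $n\in[1,T]$, define

$$\gamma(n)=\min_k\tau_k^2(T/n)^{2d_k},\qquad E(n)=\min_k\tau_k^2T^{2d_k}n^{\max(1-2d_k,0)}.$$

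These are the orders of the weakest spectrum at the $n$th frequency and of the weakest cumulative energy in the first $n$ frequencies. The *detection index* is

$$\beta=\max_n NE(n)^2/n.$$

If $\beta\ge1$, define

$$q=\max\{E(n):NE(n)^2\ge n\},\qquad M=N\min(1,q),\qquad m=\max_n\min\{n,\ nM^2\gamma(n)^2,\ (T/n)^4\}. \tag{3}$$

We call $M$ the *effective number of series* and $m$ the *effective sample size*. We always have $\sqrt N\le M\le N$. For one factor these definitions give the $\beta$ of the introduction and formula (2); see Appendix A.

### 2.2 Relation to existing results

**Fractional and nonstationary factor models.** Bai (2004), Luciani and Veredas (2015), Cheung (2022), Ergemen (2023) and AHT work with factors whose loading space can be estimated consistently. Barigozzi and Trapani (2018) count integer-integrated factors and discuss weak factors heuristically. Wen and Hurvich (2026) study long memory in dynamic factor models. Abry, Boniece, Didier and Wendt (2022) estimate the number and the exponents of latent fractional processes from wavelet eigenvalues, at scales where the signal eigenvalues dominate the noise. Our results extend to signals for which the loadings cannot be estimated, and they include matching lower bounds.

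**Weak factors and spiked matrices.** Onatski (2012), El Alaoui and Jordan (2018) and Zhang and Mondelli (2024) obtain thresholds for recovering or detecting a spike when $N$ and $T$ are proportional. Lyu and Yuan (2026) use temporal weights to estimate weaker loadings, given the number of factors. These papers concern the spike itself. Our target is a parameter of the factor's law, and the relevant spectrum is unbounded. Our detection lower bound uses the standard conditional second-moment method, as in Perry et al. (2018).

**Memory estimation.** The rate $T^{-2/5}$ and the type of alternative that yields it go back to Giraitis, Robinson and Samarov (1997). For $1/2<d<3/2$, the second term in (2) is the rate of Gloter and Hoffmann (2007) for one noisy series; see also Szymanski and Takabatake (2023). The value $d=1/4$ is the square-summability boundary familiar from Cheridito (2001). To our knowledge the third term in (2), and its change of form at $1/4$ and $1/2$, are new.

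**Methods.** Polyanskiy and Wu (2018) and Abbe and Boix (2018) bound information by comparison with percolation, and apply this to spiked Wigner matrices. We borrow that idea. Their erasure comparison would reveal the magnitude of a coordinate of the factor from a single open edge, which loses the rate here. We therefore use a channel with two levels and pass to the 2-core of the graph. The estimator combines three older ideas: instruments in factor analysis with sample splitting (Madansky, 1964; Anatolyev and Mikusheva, 2022), removal of Toeplitz noise by reversal (Prasad et al., 1988), and comparison of wavelet matrices at two scales (Abry, Didier and Li, 2019).

### 2.3 Assumptions

Fix $\bar s$, $\bar d\ge1$, $A\ge7$ and $\delta\in(0,1/8)$. The units are divided into four known groups. Let $Y_g$, $\Lambda_g$ and $U_g$ denote the rows in group $g$.

**Assumption 1 (Factors).** $0\le s\le\bar s$. The $\eta_{k,t}$ are independent, with mean zero, variance one and fourth moment at most $A$. The filters satisfy $\psi_{k,0}=1$, $\sum_j(1+j)^2|\psi_{k,j}|\le A$ and $|\psi_k(1)|\ge1/A$.

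**Assumption 2 (Loadings).** The loadings are deterministic, and the eigenvalues of each $\Sigma_g=\Lambda_g^\top\Lambda_g/N$ lie in $[1/A,A]$.

**Assumption 3 (Idiosyncratic errors).** Each series $u_{i,\cdot}$ is covariance stationary. The arrays $U_1,\dots,U_4$ and $\eta$ are independent. Moreover $\operatorname{vec}U_g=\mathcal A_g\varepsilon_g$, where $\mathcal A_g$ is deterministic with $\|\mathcal A_g\|\le1$. The finitely or countably many entries of $\varepsilon_g$ are independent, with mean zero, variance one and sub-Gaussian norm at most $A$.

**Assumption 4 (Memory).** Each $d_k$ lies in $[-1/2+\delta,\bar d]$ and is at distance at least $\delta$ from $1/4$ and $1/2$.

The bound on $\mathcal A_g$ means that the data have been divided by a known bound on the noise scale. Within a group, Assumption 3 allows cross-sectional dependence, and each unit may have its own autocovariances. Some restriction on cross-sectional dependence is needed for identification. Without one, a white-noise factor with small $N\tau^2$ would itself be an admissible error.

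These assumptions and those of AHT are not nested. We ask for more independence and lighter tails. We allow arbitrary signal strengths and do not require $N/T\to0$.

### 2.4 Time-reversal instruments and the estimators

Let $J$ reverse the order of the $T$ dates. Call a vector $v$ *odd* if $Jv=-v$ and *even* if $Jv=v$. A symmetric Toeplitz matrix commutes with $J$. Hence

$$\mathbb E\,[v^\top U_g^\top U_gv']=0\qquad\text{for } v \text{ odd and } v' \text{ even}. \tag{4}$$

The odd part of a series is therefore a valid instrument for its even part, whatever its serial correlation.

Fix an even integer $p\ge\bar d+1$. For $h=1,2,4,\dots$, let $W_h(z)$ be the polynomial $(1-z^h)^{2p}(1-z)^{-p}$, scaled so that its coefficient vector has unit length. Put $n_h=\lfloor T/(4ph)\rfloor$. For $l\le n_h$, let $\phi_{h,l}\in\mathbb R^T$ represent the map $a\mapsto W_h(L)a_t$ at $t=2phl$. These vectors have disjoint supports in the first half of the sample. The matrix $\Phi_h^\pm$ has the orthonormal columns $(\phi_{h,l}\pm J\phi_{h,l})/\sqrt2$.

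The procedure has two tuning constants, $n_0\ge8$ and $K_0$. Put

$$\mathcal H=\{h:n_h\ge n_0\},\qquad \bar h=\max\mathcal H,\qquad \Psi_h^\pm=2^{-1/2}[\Phi_h^\pm,\Phi_{\bar h}^\pm],\qquad r_h=\sqrt{n_h/N}.$$

**Step 1 (number of factors).** For $h\in\mathcal H$ compute

$$\widehat C_h=\begin{cases}N^{-1}(Y_1\Psi_h^-)^\top Y_1\Psi_h^+, & n_h\le N,\\ N^{-1}Y_1\Psi_h^-(Y_2\Psi_h^-)^\top, & n_h>N,\end{cases}\qquad \widehat s=\max_{h\in\mathcal H}\#\{i:\sigma_i(\widehat C_h)>K_0r_h\}.$$

Stop if $\widehat s=0$.

**Step 2 (instruments).** Among the scales that attain this maximum, take the one with the largest $\sigma_{\widehat s}(\widehat C_h)$. Call this singular value $\widehat q$, and put $\widehat M=N\min(1,\widehat q)$. At that scale, let $Q$ hold the leading $\widehat s$ left singular vectors and let the diagonal matrix $\Delta$ hold the singular values. Set

$$V=\begin{cases}\Psi_h^-Q\Delta^{-1/2}, & n_h\le N,\\ N^{-1/2}\Psi_h^-(Y_1\Psi_h^-)^\top Q\Delta^{-1}, & n_h>N,\end{cases}\qquad \widehat X_g=N^{-1}(Y_gV)^\top Y_g,\quad g=3,4.$$

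**Step 3 (memory).** Compute

$$S_h=n_h^{-1}\widehat X_3\Phi_h^+(\widehat X_4\Phi_h^+)^\top,\qquad \widehat m_h=\min\{n_h,\ n_h\widehat M^2\sigma_{\widehat s}(S_h)^2,\ h^4\}.$$

Let $\widehat h$ maximize $\widehat m_h$ over the $h\in\mathcal H$ with $\widehat m_h\ge\log^4n_h$, and write $\widehat m=\widehat m_{\widehat h}$. The estimates $\widehat d_1\ge\dots\ge\widehat d_{\widehat s}$ are the base-4 logarithms of the moduli of the eigenvalues of $S_{2\widehat h}S_{\widehat h}^{-1}$. Any quantity that is undefined is set to zero.

All steps are invariant to unit-specific polynomial trends of degree below $p$.

## 3 Limits of factor selection and memory estimation

### 3.1 The information in a panel with unknown loadings

The lower bounds use the *Gaussian experiment*

$$Y=\lambda x^\top+U,\qquad x\sim\mathcal N(0,\Gamma_\theta). \tag{5}$$

Here the $\lambda_i$ are uniform signs, the entries of $U$ are standard normal, and all of these variables are independent of each other and of $x$. For $N\ge4$ and groups of nearly equal size, every realization of $\lambda$ satisfies Assumption 2. A lower bound in (5) is thus a lower bound for the worst deterministic loadings.

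Let $\mathcal I(\theta)$ be the Fisher information of $Y$. The average of $\nu$ series with known unit loadings has law $\mathcal N(0,\Gamma_\theta+\nu^{-1}I)$ and information

$$\mathcal J_\nu(\theta)=\tfrac12\big\|(\Gamma_\theta+\nu^{-1}I)^{-1/2}\,\dot\Gamma_\theta\,(\Gamma_\theta+\nu^{-1}I)^{-1/2}\big\|_F^2.$$

Revealing $\lambda$ shows that $\mathcal I\le\mathcal J_N$. The first theorem improves this bound for weak signals.

**Theorem 3.1 (Effective number of series).** *There are absolute constants $c_0\in(0,1/32]$ and $C_0$ with the following property. Let $\Gamma_\theta$ be positive definite and continuously differentiable in $\theta$. For all $N$, $T$, $\theta$ and $\nu\ge\sqrt N$,*

$$N\operatorname{tr}\{\Gamma_\theta^2(I+\nu\Gamma_\theta)^{-1}\}\le c_0\quad\Longrightarrow\quad\mathcal I(\theta)\le C_0\,\mathcal J_\nu(\theta). \tag{6}$$

The proof is in Appendix B.1. No stationarity or fractional structure is assumed, so $\theta$ could equally be an autoregressive root or the length of a cycle.

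The proof also explains the two critical values of $d$. It dominates the panel by a random graph that links units to frequencies. For a fractional factor, frequency $j$ has expected degree roughly proportional to $j^{-2d}$. The graph is therefore scale-free. The second moment of its degree law diverges from $d=1/4$ onwards, and the first from $d=1/2$. Such divergences are known to change the percolation behavior of a network (Cohen, ben-Avraham and Havlin, 2002).

### 3.2 Detection boundary and minimax rate

**Theorem 3.2 (Lower bounds).** *Let $P$ be the law of (5) when $x$ is the Gaussian factor in (1) with $\psi=1$ and with $d$ satisfying Assumption 4. Let $P_0$ be the law of $U$.*

*(i) $\mathrm{TV}(P,P_0)\le C\sqrt\beta$. If $d>1/4$, then for every $B<\infty$ there is $c_B>0$ such that $\beta\le B$ implies $\mathrm{TV}(P,P_0)\le1-c_B$.*

*(ii) Let $\beta\ge1$ and $0<\theta\le cm^{-1/2}$. There is a Gaussian factor with memory $d+\theta$ that satisfies Assumption 1 and whose indices satisfy $\beta\le\beta'\le C\beta$ and $m'\asymp m$. Its law $P'$ in (5) satisfies $\mathrm{TV}(P,P')\le C\theta\sqrt m$.*

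The proof is in Appendix B.2. Take $\theta$ to be a small multiple of $m^{-1/2}$ in (ii). Then every estimator of the memory errs by at least $\theta/2$ with probability at least $1/3$, for one of the two factors and some loading vector.

**Theorem 3.3 (Adaptive upper bounds).** *Suppose Assumptions 1–4 hold and $N\ge\log T$. For every $\epsilon\in(0,1)$ there are $n_0$, $K_0$ and $C_\epsilon$, depending only on $\epsilon$, $p$ and the constants in the assumptions, such that the following holds. If $T\ge C_\epsilon$, then with probability at least $1-\epsilon$:*

*(i) $\widehat s\le s$, and $\widehat s=s$ if $\beta\ge C_\epsilon$.*

*(ii) If $\min(\beta,m)\ge C_\epsilon$, and either $d_s>1/4$ or $m\ge\log^5T$, then*

$$\max_k|\widehat d_k-d_k|\le C_\epsilon m^{-1/2}\qquad\text{and}\qquad C_\epsilon^{-1}m\le\widehat m\le C_\epsilon m.$$

The proof is in Appendix C. No gap between the memory parameters is needed. For one factor with $d<1/4$, formula (2) gives $m\ge\min(N,T)^{4/7}$. The side condition in (ii) then holds for large $T$ if $N\ge\log^9T$.

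For one factor, the two theorems show that $\beta\asymp1$ is the detection boundary and that $m^{-1/2}$ is the local minimax rate. The behavior at the boundary depends on the memory. For $d>1/4$, no bounded $\beta$ permits consistent detection, and $m$ grows gradually with $\beta$. For $0\le d<1/4$, multiplying the signal by a constant takes the factor from almost undetectable to having its memory estimable at rate $\min(N,T)^{-2/5}$ or better.

**Remark (Several factors).** The lower bounds apply to each factor of a larger model, with the indices computed for that factor alone. Give it random sign loadings, and give the other factors fixed loadings with $\Sigma_g=I/4$. Adding these independent components cannot increase total variation. By Chebyshev's inequality, Assumption 2 holds with probability $1-O(1/N)$. Changing one $d_k$ by $\theta$ changes some entry of the ordered vector by at least $\theta/s$. Theorem 3.3 is therefore optimal whenever $\beta$, respectively $m$, has the same order as the index of one of the factors.

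The next result addresses the group-selection problem posed by AHT.

**Corollary 1 (Common trends and memory groups).** *Let $s$ and the $d_k$ be fixed, and let $T,\beta,m\to\infty$ under the conditions of Theorem 3.3(ii). Estimate the number of common trends by $\#\{k:\widehat d_k>1/2\}$. Start a new memory group whenever $\widehat d_k-\widehat d_{k+1}>\widehat m^{-1/4}$. With limiting probability at least $1-\epsilon$, the number of factors, the number of trends and all group sizes are correct.*

Indeed, the cutoff tends to zero and dominates the estimation error. Letting $\epsilon$ tend to zero slowly enough along the sequence gives consistency.

### 3.3 Standard and diminishing signals

Suppose that the raw errors are $\sigma_u$ times errors satisfying Assumption 3, where $\sigma_u$ is known and may depend on $N$ and $T$. After division by $\sigma_u$, the standard regime of AHT has $\tau_k^2=\sigma_u^{-2}$. Their diminishing-signal regime has $\tau_k^2=\sigma_u^{-2}T^{-\max(2d_k-1,0)}$. Define

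$$\sigma_*^2=\sqrt N\,T^\alpha,\qquad\alpha=\begin{cases}\max(1/2,2d_s) & \text{under standard signals},\\ \min\{1,\max(1/2,2d_s)\} & \text{under diminishing signals}.\end{cases}$$

**Corollary 2 (Largest tolerable noise).** *Suppose Assumptions 1–4 hold with $s\ge1$ and the $d_k$ fixed. Let $T\to\infty$ with $N\ge\log^9T$.*

*(i) If $\sigma_u/\sigma_*\to0$, then $\liminf\Pr(\widehat s=s)\ge1-\epsilon$. If $\sigma_u/\sigma_*\to\infty$, the worst-case error probabilities of any test of $s$ against $s-1$ factors sum to at least $1-o(1)$.*

*(ii) Let $\sigma_u/\sigma_*\to0$. Under standard signals, the minimax rate for $(d_1,\dots,d_s)$ is $m^{-1/2}$, with $m$ given by (2) for the least persistent factor. Under diminishing signals, suppose either that $d_s>1/2$, or that $d_1>1/2$, $d_s\ge0$ and $\sigma_u^2\le\min(N,T)$. Then the minimax rate is $m^{-1/2}$ with*

$$m=\min\big\{T^{4/5},\ (NT/\sigma_u^2)^{1/(2d_1)},\ (NT^2/\sigma_u^4)^{1/(2d_1)}\big\}.$$

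*(iii) In experiment (5) with one diminishing nonstationary factor and $\sigma_u^2/T\to\infty$, every unit vector $\widehat a=\widehat a(Y)$ satisfies $\mathbb E(\widehat a^\top\lambda)^2/N\to0$.*

The proof is in Appendix D. Part (i) gives the order of the noise level that AHT calibrate, with their criterion replaced by the best possible one. For comparison, take diminishing signals, Gaussian white noise and $\sigma_u^2\ge\min(N,T)$. Every sample covariance eigenvalue is then $O_p(\sigma_u^2N/\min(N,T))$. Each component reduces the logarithmic criterion of Bai and Ng (2002) by less than its penalty, so asymptotically no factor is selected.

Parts (ii) and (iii) overlap when $T\ll\sigma_u^2\ll\sqrt N\,T$. In this range one can establish that a common trend exists and estimate its memory consistently, although its loadings cannot be recovered.

## 4 Conclusion

Unknown loadings reduce a panel of $N$ series to an effective number $M$ between $\sqrt N$ and $N$. Under Assumptions 1–4 and a mild growth condition on $N$, this number determines the minimax rate for the memory of a factor. Time reversal attains the rate without a model for the idiosyncratic dynamics.

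Several questions remain. The bounds are sharp in order only, and we have not calibrated the tuning constants for finite samples. The values $d=1/4$ and $d=1/2$ are excluded, as are nonstationary errors. With several factors of unrelated strengths, the indices in (3) can be smaller than those of every single factor. The optimal rate in that case is open.

## Appendix A Notation and standard tools

A matrix with $s$ rows or $s$ columns is *well conditioned* if its $s$ singular values lie in $[c,C]$. For positive definite matrices, $\asymp$ refers to the Loewner order.

**Concentration.** Let $\varepsilon$ have independent standardized entries. Bounded fourth moments give $\operatorname{Var}(\varepsilon^\top B\varepsilon)\le C\|B\|_F^2$. If the entries are sub-Gaussian, then $\Pr(|a^\top\varepsilon|>t\|a\|)\le2e^{-ct^2}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states in addition that

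$$\Pr\big(|\varepsilon^\top B\varepsilon-\operatorname{tr}B|>t\big)\le2\exp\{-c\min(t^2/\|B\|_F^2,\ t/\|B\|)\}.$$

The spectral norm of an $a\times b$ matrix is at most twice the maximum of its bilinear form over a fixed net of $9^{a+b}$ pairs of unit vectors.

**Paths of distributions.** By the Cauchy–Schwarz inequality,

$$\mathrm{TV}(P_a,P_b)\le\tfrac12\int_a^b\mathcal I(\theta)^{1/2}\,d\theta. \tag{A.1}$$

**Filters.** For a real power series $f$, let $[f]$ be the $T\times T$ lower triangular Toeplitz matrix of its coefficients, so that $[fg]=[f][g]$. A factor with transfer function $f=\tau\psi(z)(1-z)^{-d}$ has covariance $\Gamma=[f][f]^\top$. The coefficients of $(1-z)^{-d}$ are $O(j^{d-1})$ and $\|[\psi]\|\le A$, so

$$\operatorname{tr}\Gamma\le C\tau^2T^{\max(1,2d)}. \tag{A.2}$$

Unmarked integrals below are over $\omega\in[-\pi,\pi]$, with $z=e^{i\omega}$. If $g$ has square-summable coefficients, Parseval's identity gives $[g]^\top[g]\preceq\mathcal T(|g|^2)$, the Toeplitz matrix with symbol $|g|^2$. Consequently

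$$\|[g]\|_F^2\le CT\int|g|^2,\qquad\|[g][f]^\top\|_F^2\le CT\tau^2\int|g|^2(|\omega|+1/T)^{-2d}\quad\text{if }|d|<1/2. \tag{A.3}$$

For the second bound, the left side is at most $\operatorname{tr}\{\mathcal T(|g|^2)\mathcal T(|f|^2)\}=\frac T{2\pi}\int|g|^2\,(F_T*|f|^2)$. Here $F_T(u)\le CT(1+T|u|)^{-2}$ is the Fejér kernel, and $|f|^2\le C\tau^2|\omega|^{-2d}$. It remains to see that $F_T*|\omega|^{-2d}\le C(|\omega|+1/T)^{-2d}$. For $d\le0$ this follows from subadditivity of $|\omega|^{-2d}$. For $d>0$ the convolution is at most $CT^{2d}$, and splitting it at distance $|\omega|/2$ from the singularity bounds it by $C|\omega|^{-2d}$ when $|\omega|\ge1/T$.

Each eigenvalue of $\mathcal T(|f|^2)$ is an average of $|f|^2$, and the $T$ averaging densities sum to $T/(2\pi)$. Jensen's inequality therefore gives, for convex increasing $\varphi$ and $|d|<1/2$,

$$\operatorname{tr}\varphi(\Gamma)\le\frac T{2\pi}\int\varphi(|f|^2). \tag{A.4}$$

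**Indices of one factor.** If $d<1/4$, then $E(n)^2/n$ increases in $n$. Equating the increasing and decreasing terms in (3) gives

$$\beta=NT\tau^4,\qquad q=T\tau^2,\qquad m=\min\{T^{4/5},(TM^2\tau^4)^{4/(5-4d)}\}. \tag{A.5}$$

If $d>1/4$, then $E(n)^2/n$ decreases. With $\gamma(1)=\tau^2T^{2d}$ and $n_\beta=\beta^{1/(4d-1)}$,

$$\beta=N\gamma(1)^2,\qquad q=\gamma(1)\min(T,n_\beta)^{\max(1-2d,0)},\qquad m=\min\{T^{4/5},(M\gamma(1))^{1/(2d)}\}. \tag{A.6}$$

Substituting $M=N\min(1,q)$ yields (2).

## Appendix B Proofs of the lower bounds

### B.1 Proof of Theorem 3.1

Constants in this subsection are absolute. We first compare two ways of observing a number $z\in[-1,1]$. The *Gaussian channel* returns $bz+Z$, with $Z$ standard normal. The *two-edge channel* opens each of two edges independently with probability $\pi=\min(1,\kappa b^2)$ and reveals which are open. If one is open, it also returns a random sign with mean $z$. If both are open, it returns $z$.

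**Lemma B.1 (Channel comparison).** *There is an absolute $\kappa\ge1$ with the following property. Let $(S,z)$ have any joint law with $S$ square integrable and $|z|\le1$, and let the channels act on $z$ with independent randomness. Then the variance of $\mathbb E[S\mid\text{output}]$ is at least as large for the two-edge channel as for the Gaussian channel.*

*Proof.* Center $S$. Put $f(z)=\mathbb E[S\mid z]$, $a_1=(\mathbb E\,zf(z))^2$ and $a_2=\mathbb Ef(z)^2\ge a_1$. By Cauchy–Schwarz, a sign with mean $z$ gives variance at least $a_1$. The two-edge channel therefore gives at least

$$2\pi(1-\pi)a_1+\pi^2a_2\ge\max(\pi a_1,\pi^2a_2).$$

The Gaussian channel gives at most $a_2$, which settles the case $\pi=1$. Otherwise $|b|\le1$. With $\ell(u,y)=e^{uy-u^2/2}$, the Gaussian channel gives

$$\int_{\mathbb R}\frac{(\mathbb E\,f(z)\ell(bz,y))^2}{\mathbb E\,\ell(bz,y)}\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy,$$

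where the last factor is the standard normal density. For $|u|\le1$ we have $\ell(u,y)\ge e^{-|y|-1/2}$ and $|\ell(u,y)-1-uy|\le u^2(1+|y|)^2e^{|y|}$. Since $\mathbb Ef(z)=0$, the integral is at most $C(b^2a_1+b^4a_2)$. Take $\kappa=\max(1,2C)$. ∎

Fix $\theta$. Multiplying $Y$ on the right by a fixed orthogonal matrix, we may assume $\Gamma_\theta=\operatorname{diag}(\gamma_j)$. Write $x_j=\sqrt{\gamma_j}\,\xi_j$ and $(a_{jk})=\Gamma_\theta^{-1/2}\dot\Gamma_\theta\Gamma_\theta^{-1/2}$. The score of $Y$ is $\mathbb E[S\mid Y]$, where

$$S=\tfrac12\sum_ja_{jj}(\xi_j^2-1)+\sum_{j<k}a_{jk}\xi_j\xi_k.$$

With $\rho_j=\min(1,\nu\gamma_j)$,

$$\mathcal J_\nu=\tfrac12\sum_{j,k}a_{jk}^2\frac{\nu\gamma_j}{1+\nu\gamma_j}\,\frac{\nu\gamma_k}{1+\nu\gamma_k}\ \ge\ \tfrac18\sum_{j,k}a_{jk}^2\rho_j\rho_k. \tag{B.1}$$

*Step 1: an envelope that carries no score.* If $|\xi_j|>1$, put $K_j=|\xi_j|$. Otherwise draw $K_j$ independently from the density proportional to $(k^2-1)e^{-k^2/2}$ on $k>1$. Then $K_j\ge\max(1,|\xi_j|)$, and $K_j$ has all moments. The positive and negative parts of $\xi_j^2-1$ have equal means, so the contributions of the two cases cancel and

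$$\mathbb E[\xi_j^2-1\mid K_j]=0. \tag{B.2}$$

The sign of $\xi_j$ is independent of $(|\xi_j|,K_j)$. Revealing $K=(K_j)$ can only increase the second moment of the conditional mean of $S$.

*Step 2: passage to a graph.* Given $K$, the entry $Y_{ij}$ is the Gaussian channel with input $z_{ij}=\lambda_i\xi_j/K_j$ and $b=\sqrt{\gamma_j}K_j$. Replace these channels by two-edge channels one at a time. At each replacement apply Lemma B.1 conditionally on $K$ and all other outputs. This gives

$$\mathcal I\le\mathbb E\big(\mathbb E[S\mid K,\mathcal G,\widetilde Y]\big)^2.$$

Here $\mathcal G$ is the bipartite multigraph of open edges between rows $i$ and columns $j$, and $\widetilde Y$ collects the returned values. Given $K$, the graph is independent of $(\lambda,\xi)$. Each potential edge at column $j$ is open with probability at most $\kappa\gamma_jK_j^2$.

*Step 3: the terms that survive.* Condition on $(K,\mathcal G)$. Reversing all signs of $\lambda$ and $\xi$ in one connected component leaves $z_{ij}$ unchanged on every open edge. Hence $\xi_j\xi_k$ has conditional mean zero given $\widetilde Y$ unless $j$ and $k$ are connected, written $j\leftrightarrow k$.

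The *2-core* is what remains after repeatedly deleting vertices of degree at most one. Double edges belong to it. Suppose column $j$ is outside the core, and let $F$ be a bounded function of $\widetilde Y$. Write $\mathbb E[(\xi_j^2-1)F]$ as a sum over the signs $o_{il}$ returned on single edges. Each such edge contributes the factor $(1+o_{il}z_{il})/2$. Delete the vertices outside the core in order. Averaging over the sign of a deleted vertex replaces its remaining factor, if it has one, by $1/2$. At the end, $\xi_j^2-1$ multiplies a function of the core variables only. By independence and (B.2), the expectation is zero.

We may therefore drop all these terms from $S$. The remaining terms are orthogonal given $(K,\mathcal G)$, by sign symmetry and (B.2). Jensen's inequality gives

$$\mathcal I\le\tfrac14\sum_ja_{jj}^2\,\mathbb E\big[K_j^4\mathbf 1\{j\in\text{core}\}\big]+\sum_{j<k}a_{jk}^2\Pr(j\leftrightarrow k). \tag{B.3}$$

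*Step 4: counting subgraphs.* Call column $j$ *heavy* if $\nu\gamma_j>1$ and *light* otherwise. Put $w_j=\sqrt N\gamma_j$ and $\Theta=\nu/\sqrt N\ge1$. The hypothesis in (6) implies

$$\sum_{\text{light}}w_j^2\le2c_0,\qquad\sum_{\text{heavy}}w_j\le\Theta. \tag{B.4}$$

For light columns, $w_j\le1$ and $\rho_j=\Theta w_j$.

Consider a bipartite pattern whose rows have degree at least two and whose columns have degree between one and four. Fix distinct labels for its columns. The pattern has at most half as many rows as edges, and the $K_l$ are independent with finite moments. Its expected number of copies in $\mathcal G$ is therefore at most

$$N^{\#\text{rows}}\prod_l(C\gamma_l)^{\deg l}\le\prod_l(Cw_l)^{\deg l}. \tag{B.5}$$

The same bound holds if the count is weighted by $K_j^4$ for one of its columns. By (B.4), summing over the label of a light column of degree at least two contributes at most $Cc_0$. We choose $c_0$ so that this is at most $1/2$.

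We claim that $\Pr(j\leftrightarrow k)\le C\rho_j\rho_k$. This is trivial if both columns are heavy. If only $j$ is light, a connection contains a path from $j$ through light columns to a heavy one. Summing (B.5) over such paths gives $Cw_j\Theta\sum_r2^{-r}\le C\rho_j$. Now let both be light. Paths between them through light columns contribute at most $Cw_jw_k$. Any other path contains a segment from $j$ to its first heavy column and a segment from its last heavy column to $k$. These segments share at most their heavy endpoint, and together they contribute at most $Cw_jw_k\Theta^2$. The claim follows.

Next let a light column $j$ lie in the core. Walk from $j$ along unused edges of the core until the walk reaches a heavy column or a vertex already visited. The walk can always continue from a new vertex, because all degrees in the core are at least two. Unless it ends at $j$, start a second walk from $j$ along another edge. Stop it at a heavy column or at a vertex visited by either walk.

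In the union of the walks, $j$ has degree two or three and every row has degree at least two. Other light columns have degree between two and four. Heavy columns have total degree at most two. The pattern is determined by the lengths of the two walks and by where they end. There are thus at most $C(r+1)^4$ patterns with $r$ other light columns. By (B.5),

$$\mathbb E\big[K_j^4\mathbf 1\{j\in\text{core}\}\big]\le Cw_j^2\Theta^2\sum_{r\ge0}(r+1)^42^{-r}\le C\rho_j^2.$$

For heavy $j$ the bound $C\rho_j^2$ is trivial. Inserting these estimates into (B.3) and using (B.1) proves the theorem. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.2 (Effective number of series for a fractional factor).** *For one Gaussian factor satisfying Assumptions 1 and 4 with $\beta\ge1$, the hypothesis of (6) holds with $\nu=CNq$. Hence $\mathcal I\le C\mathcal J_M$ for every direction $\dot\Gamma$.*

*Proof.* The trace in (6) is at most $\operatorname{tr}\Gamma/\nu$. By (A.2), (A.5) and (A.6), $\operatorname{tr}\Gamma\le Cq$, except when $1/4<d<1/2$ and $n_\beta<T$. In that case apply (A.4) to the convex function $\varphi(t)=t^2/(1+\nu t)\le\min(t/\nu,t^2)$. Split the integral at $|\omega|=Bn_\beta/T$. Since $q=n_\beta\gamma(n_\beta)$ and $Nn_\beta\gamma(n_\beta)^2=1$,

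$$N\operatorname{tr}\varphi(\Gamma)\le CB^{1-2d}Nq/\nu+CB^{1-4d}.$$

Choose first $B$ and then $\nu/(Nq)$ large. The last statement follows from Theorem 3.1, from $\mathcal I\le\mathcal J_N$, and from $\mathcal J_{a\nu}\le a^2\mathcal J_\nu$ for $a\ge1$. ∎

*Part (i).* We have $N\operatorname{tr}\Gamma^2\le C\beta$. This follows from (A.3) with $g=f$ if $d<1/2$, and from (A.2) otherwise. For small $\beta$, apply Theorem 3.1 with $\nu=\sqrt N$ to the path $t\Gamma$, $0<t\le1$. It gives $\mathcal I(t)\le C\beta$, and (A.1) proves the first claim. For other $\beta$ that claim is trivial.

Now let $d>1/4$ and $\beta\le B$, where we may assume $B\ge1$. Apply Lemma B.2 to the factor rescaled to have index $B$. This gives a partition of the eigenvalues satisfying (B.4), with $\Theta$ bounded in terms of $B$ by (A.6). The original eigenvalues are smaller and also satisfy (B.4). By Markov's inequality, the event

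$$\mathcal B=\Big\{\sum_{\text{heavy}}w_j\xi_j^2\le4\Theta,\ \ \sum_{\text{light}}w_j^2\xi_j^2\le8c_0\Big\}$$

has probability at least $1/2$. Let $P_{\mathcal B}$ be the law of $Y$ given $\mathcal B$, and let $x'$ be an independent copy of $x$. Then

$$\mathbb E_0\Big(\frac{dP_{\mathcal B}}{dP_0}\Big)^2\le4\,\mathbb E\big[\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B'}\cosh^N(x^\top x')\big]\le4\,\mathbb E\Big[\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B'}\exp\Big\{\tfrac12\Big(\sum_jw_j\xi_j\xi_j'\Big)^2\Big\}\Big].$$

On $\mathcal B\cap\mathcal B'$ the heavy part of the sum is at most $4\Theta$ in modulus. Given $\xi\in\mathcal B$, the light part is centered normal with variance at most $1/4$. The second moment is therefore at most $R=4\sqrt2\,e^{16\Theta^2}$. For any event $F$, Cauchy–Schwarz gives $P(F^c)\ge\frac12(1-\sqrt{RP_0(F)})$. Thus $P_0(F)+P(F^c)\ge1/(4R)$.

*Part (ii).* We construct a path of transfer functions $f_\theta=f_0e^{\theta\mu}$, where $f_0=\tau(1-z)^{-d}$. For a frequency $\omega_0\in[1/T,1]$, put $\chi(z)=\omega_0/(1+\omega_0-z)$ and $u=|\omega|/\omega_0$.

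*Path (a)* is used if $d<1/4$ or $m=T^{4/5}$. Take $\omega_0=m^{-1/4}$ and $\mu=-\log(1-\chi^2)$, so that

$$f_\theta=\tau(1-z)^{-d-\theta}(1+\omega_0-z)^{2\theta}(1+2\omega_0-z)^{-\theta}.$$

Write the short-run part as $\tau_\theta\psi_\theta(z)$ with $\psi_\theta(0)=1$. Then $\tau\le\tau_\theta\le C\tau$. The norm $\sum_j(1+j)^2|\psi_j|$ is submultiplicative. In this norm, $\log\psi_\theta$ has size at most $C\theta\sum_jj(1+\omega_0)^{-j}\le C\theta\sqrt m$. For small $c$, the filter $\psi_\theta$ is therefore within $1/2$ of $1$, and Assumption 1 holds.

*Path (b)* is used otherwise. Take $\omega_0=m/T$ and $\mu=\log\{\omega_0/(1-z)\}$. Then $\psi_\theta=1$ and $\tau_\theta=\tau\omega_0^\theta$. By (A.6), $M\tau^2\omega_0^{-2d}=1$.

On both paths the memory is $d_\theta=d+\theta$. For small $c$ it satisfies Assumption 4 with $\delta/2$ and $\bar d+\delta$. Also $m^\theta\le C$. If $d>1/4$, then $\gamma(1)\le\gamma_\theta(1)\le C\gamma(1)$, and $M\gamma(1)\ge\sqrt\beta$ implies $\min(T,\beta)\le m^C$. Changes of order $\theta$ in the exponents of (A.5) and (A.6) thus alter the indices by bounded factors only. We obtain $\beta\le\beta_\theta\le C\beta$, $M_\theta\asymp M$ and $m_\theta\asymp m$. By Lemma B.2 and (A.1), it remains to show that $\mathcal J_M(\theta)\le Cm$.

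Write $f=f_\theta$ and $R=(\Gamma+M^{-1}I)^{-1/2}$. Then $\dot\Gamma=[f]([\mu]+[\mu]^\top)[f]^\top$, $\|R[f]\|\le1$ and $\|R\|^2\le M$. For any decomposition $\mu=\mu_1+\mu_2$,

$$\mathcal J_M\le C\|[\mu_1]\|_F^2+C\min\big\{M\|[f\mu_2]\|_F^2,\ M^2\|[f\mu_2][f]^\top\|_F^2\big\}. \tag{B.6}$$

On path (a), $|\mu|\le C\log(1+u^{-2})$. If $m=T^{4/5}$, take $\mu_1=\mu$. Then (A.3) gives $\mathcal J_M\le CT\omega_0=Cm$. Otherwise $d<1/4$ and $TM^2\tau^4=m^{(5-4d)/4}$. Take $\mu_2=\mu$. Since $-2<4d_\theta<1$, the second bound in (A.3) gives

$$\mathcal J_M\le CTM^2\tau^4\omega_0^{1-4d_\theta}\le Cm.$$

On path (b), take $\mu_2=\mu(1-\chi)^p$. We have

$$M|f|^2\asymp u^{-2d_\theta},\quad|\mu|\le C(1+|\log u|),\quad|\mu_1|\le C|\mu|\min(1,1/u),\quad|\mu_2|\le|\mu|\min(1,u)^p.$$

The first term in (B.6) is at most $CT\omega_0=Cm$. Use the first entry of the minimum if $d>1/2$ and the second if $d<1/2$. By (A.3), it is at most

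$$Cm\int_0^\infty(1+|\log u|)^2\min(1,u)^{2p}\,u^{-a}\,du,$$

with $a=2d_\theta$ or $a=4d_\theta$, respectively. In both cases $1+2\delta\le a\le2p$, so the integral is bounded. ∎

## Appendix C Proof of Theorem 3.3

### C.1 Second moments of the factors

**Lemma C.1 (Wavelet variances).** *There are deterministic matrices $D_h=\operatorname{diag}(v_{k,h}^{1/2})$ with $v_{k,h}\asymp\tau_k^2h^{2d_k}$ and $v_{k,2h}/v_{k,h}=4^{d_k}+O(h^{-2})$ such that, whenever $n_h\ge1$,*

$$\mathbb E\big\|n_h^{-1}D_h^{-1}X\Phi_h^\pm(X\Phi_h^\pm)^\top D_h^{-1}-I\big\|_F^2\le C/n_h.$$

*Proof.* Drop the index $k$ and write $n=n_h$. Let $b(z)=\sum_rb_rz^r=\tau W_h(z)\psi(z)(1-z)^{-d}$ and $v=\sum_rb_r^2$. Then $v=\tau^2I_h(d,\psi)/I_h(0,1)$, where

$$I_h(d,\psi)=\int|2\sin(h\omega/2)|^{4p}\,|2\sin(\omega/2)|^{-2p-2d}\,|\psi(e^{i\omega})|^2\,d\omega.$$

The product of the last two factors is $|\omega|^{-2p-2d}\{\psi(1)^2+O(\omega^2)\}$. Substitute $u=h\omega$ and use $2p+2d\ge3+2\delta$. This gives

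$$I_h(d,\psi)=h^{2p+2d-1}\Big\{\psi(1)^2\int_{\mathbb R}|2\sin(u/2)|^{4p}|u|^{-2p-2d}\,du+O(h^{-2})\Big\}.$$

Restricting the integral to $|u|\le c$ shows that $I_h\ge ch^{2p+2d-1}$ for every $h$. The statements about $v$ follow.

Since $p\ge d+1$, the derivative $b'$ is bounded on the unit disc. On the circle it satisfies $|b'|\le C\tau h^{3/2-p}|1-z^h|^{2p-1}|1-z|^{-p-d}$. The same substitution gives $\sum_rr^2b_r^2\le Ch^2v$, and hence

$$\sum_{r\ge t}b_r^2\le Cv(h/t)^2. \tag{C.1}$$

The polynomial $W_h$ is palindromic because $p$ is even. The entries of a row of $X\Phi_h^\pm$ are therefore $(\xi_l\pm\xi_{2n+1-l})/\sqrt2$, where $\xi_l=\sum_{r<t_l}b_r\eta_{t_l-r}$. The dates $t_1<\dots<t_{2n}$ satisfy $t_1\ge h$ and are at least $h$ apart. By (C.1) and Cauchy–Schwarz,

$$|\mathbb E\xi_l^2-v|\le Cv/l^2,\qquad|\mathbb E\xi_l\xi_{l'}|\le Cv/(1+|l-l'|).$$

The squared length of the row thus has mean $nv+O(v\log2n)$. Its variance is at most $C\|\operatorname{Cov}\xi\|_F^2\le Cnv^2$. The inner product of the rows of two different factors has mean zero and variance at most $Cnv_{k,h}v_{k',h}$. ∎

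### C.2 Factor selection and the instruments

Fix $h\in\mathcal H$, and write $n=n_h$, $r=r_h$ and $X_\pm=X\Psi_h^\pm$. Put $\bar D^2=(nD_h^2+n_{\bar h}D_{\bar h}^2)/2$, and let $e_h$ be its smallest diagonal entry.

If $n\le N$, let $\Pi$ project onto the column space of $\Lambda_1$. Then

$$\widehat C_h=\widetilde X_-^\top\Sigma_1\widetilde X_++R,\qquad\widetilde X_\pm=X_\pm+F_\pm, \tag{C.2}$$

where $F_\pm=(\Lambda_1^\top\Lambda_1)^{-1}\Lambda_1^\top U_1\Psi_h^\pm$ and $R=N^{-1}(U_1\Psi_h^-)^\top(I-\Pi)U_1\Psi_h^+$. A net argument gives $\|\Pi U_1\Psi_h^\pm\|\le C\sqrt n$ with probability at least $1-Ce^{-n}$. For unit vectors, each bilinear form of $(U_1\Psi_h^-)^\top U_1\Psi_h^+$ is a quadratic form in $\varepsilon_1$. It has mean zero by (4), and its matrix has spectral norm at most $1$ and Frobenius norm at most $\sqrt N$. Hanson–Wright and a net bound the norm of this matrix product by $C\sqrt{nN}$, with the same probability. Hence

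$$\|F_\pm\|+\|R\|\le Cr. \tag{C.3}$$

If $n>N$, let $\Pi$ project onto the row space of $X_-$. Put $\widetilde U_g=U_g\Psi_h^-$ and $\Omega=X_-X_-^\top$. When $\Omega$ is invertible,

$$\widehat C_h=N^{-1}\widetilde\Lambda_1\Omega\widetilde\Lambda_2^\top+R,\qquad\widetilde\Lambda_g=\Lambda_g+\widetilde U_gX_-^\top\Omega^{-1}, \tag{C.4}$$

where now $R=N^{-1}\widetilde U_1(I-\Pi)\widetilde U_2^\top$. Apply the net argument conditionally on $X$, and for $R$ also on $U_2$. With probability at least $1-Ce^{-2N}$,

$$\|\widetilde U_g\|\le C\sqrt n,\qquad\|\widetilde U_g\Pi\|\le C\sqrt N,\qquad\|R\|\le Cr\qquad(g=1,2). \tag{C.5}$$

Let $\mathcal O$ be the event that (C.3) or (C.5) holds for every $h\in\mathcal H$, and that the deviations in Lemma C.1 have norm at most $1/2$ for every $h\in\mathcal H\cup2\mathcal H$. The $n_h$ decrease geometrically and $e^{-2N}\le T^{-2}$, so $\Pr(\mathcal O^c)\le C/n_0$. Fix $n_0$ so that this is at most $\epsilon/2$. From now on constants may depend on $\epsilon$. On $\mathcal O$, the squared singular values of $\bar D^{-1}X_\pm$ lie in $[1/2,3/2]$. Moreover $e_h\asymp E(n_h)$.

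**Lemma C.2 (Quality of the instruments).** *On $\mathcal O$, $\sigma_{s+1}(\widehat C_h)\le Cr_h$. If $s\ge1$, then $\sigma_s(\widehat C_h)\le C(e_h+r_h)$. If also $e_h\ge C_1r_h$ for a large enough $C_1$, then $\sigma_s(\widehat C_h)\asymp e_h$. In that case the matrix $V$ built at scale $h$ from $s$ singular vectors satisfies $\|V\|^2\le C(1+1/e_h)$, and $G=XV$ is well conditioned.*

*Proof.* The first bound follows from (C.2)–(C.5). Write $e=e_h$, and let $Q'$ hold the leading $s$ right singular vectors.

*Case $n\le N$.* Let factor $k$ attain $e$. The matrix $\Sigma_1$ becomes singular when $1/(\Sigma_1^{-1})_{kk}\le A$ is subtracted from its $(k,k)$ entry. Row $k$ of $\widetilde X_\pm$ has length at most $C(\sqrt e+r)$. Since $r\le1$, we get $\sigma_s(\widehat C_h)\le C(\sqrt e+r)^2+Cr\le C(e+r)$.

Suppose $e\ge C_1r$. Then $O_\pm=\bar D^{-1}\widetilde X_\pm$ is well conditioned, and (C.2) gives $\sigma_s(\widehat C_h)\ge ce$. The identity $Q=\widehat C_hQ'\Delta^{-1}$ shows that the part of $Q$ orthogonal to the row space of $O_-$ has norm at most $Cr/e$. The same holds for $Q'$ and $O_+$. Thus $B_-=O_-Q$ and $B_+=O_+Q'$ are well conditioned. Put $\Omega'=(\widetilde X_-Q)^\top\Sigma_1\widetilde X_-Q\succeq ceI$. Then

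$$\Delta=Q^\top\widehat C_hQ'=\Omega'B,\qquad B=B_-^{-1}B_++\Omega'^{-1}Q^\top RQ',$$

and $B$ is well conditioned. Hence $\Delta^2=\Omega'BB^\top\Omega'\asymp\Omega'^2$. The matrix square root is operator monotone, so $\Delta\asymp\Omega'$. It follows that $\widetilde X_-Q\Delta^{-1/2}$ is well conditioned. It differs from $G$ by a matrix of norm at most $Cr/\sqrt e\le C/\sqrt{C_1}$. Finally, $\|V\|^2\le\|\Delta^{-1}\|\le C/e$.

*Case $n>N$.* The smallest eigenvalue of $\Omega$ is of order $e$. If $a$ is its unit eigenvector, (C.5) gives $\|\widetilde\Lambda_ga\|\le C\sqrt N(1+e^{-1/2})$. Removing this eigenvalue in (C.4) shows that $\sigma_s(\widehat C_h)\le C(e+1+r)\le C(e+r)$.

Suppose $e\ge C_1r\ge C_1$. Then $\|\widetilde\Lambda_g-\Lambda_g\|\le C\sqrt{N/e}$. So $\widetilde\Lambda_g/\sqrt N$ is well conditioned and $\sigma_s(\widehat C_h)\ge ce$. We have $G=N^{-1/2}\Omega\widetilde\Lambda_1^\top Q\Delta^{-1}$, and therefore

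$$Q'=\widehat C_h^\top Q\Delta^{-1}=N^{-1/2}\widetilde\Lambda_2G+R^\top Q\Delta^{-1}.$$

The last term has norm at most $C/C_1$, so $G$ is well conditioned. Finally,

$$V=\Psi_h^-\big\{X_-^\top\Omega^{-1}G+N^{-1/2}(I-\Pi)\widetilde U_1^\top Q\Delta^{-1}\big\}$$

has norm at most $C(e^{-1/2}+r/e)\le C$. ∎

*Proof of Theorem 3.3(i).* Work on $\mathcal O$ and take $K_0$ large. Lemma C.2 gives $\widehat s\le s$. For $s\ge1$, call $h$ *accepted* if $\sigma_s(\widehat C_h)>K_0r_h$. Acceptance implies $e_h\ge C_1r_h$ and $NE(n_h)^2\ge n_h$. In particular $\sigma_s(\widehat C_h)\le Cq$. Conversely, $h$ is accepted if $NE(n_h)^2/n_h$ exceeds a large constant.

The logarithm of $NE(n)^2/n$ is concave and piecewise linear in $\log n$. Its slopes have modulus between $4\delta$ and $3$. Start at a point that attains $q$ and move toward the maximizer. A change of $n$ by a bounded factor raises $NE(n)^2/n$ above any prescribed constant below $\beta$. Every point of $[1,T]$ is within a bounded factor of some $n_h$ with $h\in\mathcal H$. For large $\beta$ there is therefore an accepted scale with $e_h\ge cq$. We conclude that, on $\mathcal O$,

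$$\widehat s=s,\qquad\widehat M\asymp M,\qquad\|V\|^2\le CN/M,\qquad G=XV\text{ is well conditioned}. \tag{C.6}$$

This proves (i). ∎

### C.3 Estimation of the memory parameters

Condition on $(X,U_1,U_2)$ in the event $\mathcal O$. For $g=3,4$,

$$\widehat X_g\Phi_h^+=H_gX\Phi_h^++\Xi_{g,h},$$

where

$$H_g=G^\top\Sigma_g+N^{-1}V^\top U_g^\top\Lambda_g,\qquad\Xi_{g,h}=N^{-1}\big(G^\top\Lambda_g^\top U_g+V^\top U_g^\top U_g\big)\Phi_h^+.$$

By (C.6), the second term of $H_g$ has mean squared norm at most $C/M\le C/\sqrt N$. Since $N\ge\log T$ is large, $H_3$ and $H_4$ are well conditioned with probability at least $1-\epsilon/4$.

The columns of $V$ are odd, so $\Xi_{g,h}$ has mean zero by (4). For any fixed matrix $B$, the variance bounds for linear and quadratic forms give

$$\mathbb E\{\operatorname{tr}(B^\top\Xi_{g,h})\}^2\le C\,\frac{1+\|V\|^2}N\,\|B\|_F^2\le\frac CM\|B\|_F^2. \tag{C.7}$$

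The matrices $\Xi_{3,h}$ and $\Xi_{4,h}$ are conditionally independent.

Put $O_h=n_h^{-1/2}D_h^{-1}X\Phi_h^+$, and let $\Pi_h$ project onto its row space. Let $\Pi_h'$ project onto the span of its rows other than the one with the smallest $v_{k,h}$. Define

$$\zeta_h=\sqrt{n_h}\,\|O_hO_h^\top-I\|+\sqrt M\sum_{g=3,4}\|\Xi_{g,h}\Pi_h\|+\frac M{\sqrt{n_h}}\Big(\|\Xi_{3,h}\Xi_{4,h}^\top\|+\|\Xi_{3,h}(I-\Pi_h')\Xi_{4,h}^\top\|\Big).$$

Lemma C.1, (C.7) and conditional independence give $\mathbb E[\zeta_h^2\mathbf 1_{\mathcal O}]\le C$.

Put $\mu_h=M\min_kv_{k,h}$ and $m_h=\min\{n_h,n_h\mu_h^2,h^4\}$. Expanding the product that defines $S_h$ gives

$$S_h=H_3D_h(I+R_h)D_hH_4^\top,\qquad\|R_h\|\le C\zeta_hn_h^{-1/2}(1+\mu_h^{-1})\le C\zeta_hm_h^{-1/2}. \tag{C.8}$$

Now insert $I=\Pi_h'+(I-\Pi_h')$ in the middle of that product. The first part has rank below $s$. Expanding the second part gives

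$$\sqrt{n_h}\,M\sigma_s(S_h)\le C\big(\sqrt{n_h}\,\mu_h+\zeta_h\sqrt{\mu_h}+\zeta_h\big).$$

Use this bound when $\mu_h\le1$. When $\mu_h>1$, the definitions give $\widehat m_h\le m_h$. Together with (C.8), we obtain

$$\widehat m_h^{1/2}\le C(m_h^{1/2}+\zeta_h),\qquad\text{and}\qquad\widehat m_h\ge cm_h\ \text{ if }\ \zeta_h\le cm_h^{1/2}. \tag{C.9}$$

Let $n_*$ attain the maximum defining $m$ in (3). Choose $h_*\in\mathcal H$ with $n_{h_*}\asymp n_*$. The logarithm of the maximand is concave in $\log n$, and its slopes have modulus between $4\delta$ and $C$. Hence

$$m_{h_*}\asymp m,\qquad m_h\le Cm\exp\{-c|\log(h/h_*)|\}. \tag{C.10}$$

By Chebyshev's inequality and summation over dyadic scales, outside an event of probability $\epsilon/4$,

$$\zeta_h\le C\min\{1+|\log(h/h_*)|,\ \log n_h\}\qquad\text{for all }h\in\mathcal H\cup2\mathcal H. \tag{C.11}$$

For large $m$, (C.9) and (C.11) give $\widehat m_{h_*}\ge cm$. This exceeds $\log^4n_{h_*}$. If $m\ge\log^5T$, that is immediate. If $d_s>1/4$, the last two terms of the maximand in (3) decrease in $n$, so $m>1$ forces $n_*=m$. Thus $h_*$ is eligible in Step 3, and $\widehat m\ge cm$.

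Eligibility of $\widehat h$ and (C.11) give $\zeta_{\widehat h}\le C\widehat m^{1/4}$. For large $m$, (C.9) then implies $m_{\widehat h}\ge c\widehat m\ge cm$. By (C.10), $\widehat m\asymp m$ and $|\log(\widehat h/h_*)|\le C$. Since $m_{2\widehat h}\asymp m_{\widehat h}$, (C.8) and (C.11) yield

$$\|R_{\widehat h}\|+\|R_{2\widehat h}\|+\widehat h^{-2}\le Cm^{-1/2}.$$

The matrices $H_3$ and $H_4$ do not depend on the scale. At $h=\widehat h$, the matrix $S_{2h}S_h^{-1}$ is therefore similar to

$$D_h^{-1}D_{2h}(I+R_{2h})D_{2h}D_h^{-1}(I+R_h)^{-1}=\operatorname{diag}(4^{d_k})+O(m^{-1/2}),$$

by Lemma C.1. By Gershgorin's theorem, a connected component formed by $j$ discs contains exactly $j$ eigenvalues. The eigenvalues can thus be matched with the numbers $4^{d_k}$ with error $O(m^{-1/2})$. Taking moduli and logarithms and then ordering preserves this bound. The excluded events have total probability at most $\epsilon$, which proves (ii). ∎

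## Appendix D Proof of Corollary 2

In both regimes factor $s$ attains the minimum in $E(n)$ for every $n$. Hence $\beta=(\sigma_*/\sigma_u)^4$ is the index of that factor alone. Part (i) follows from Theorems 3.2(i) and 3.3(i) and the remark in Section 3.2.

Under standard signals, factor $s$ also attains $\gamma(n)$, so $m$ is the index of that factor alone. Under diminishing signals with $d_s>1/2$, every factor has energy $T/\sigma_u^2$ and factor 1 attains $\gamma(n)$. So $m$ is the index of factor 1. In the remaining case of (ii), $q=T/\sigma_u^2\ge1$ and $M=N$. Every stationary factor satisfies $M\tau_k^2(T/n)^{2d_k}\ge1$ and so does not affect the maximand in (3). Again $m$ is the index of factor 1, and it is at least a positive power of $T$. In all three cases $m\to\infty$ and the side condition of Theorem 3.3(ii) holds. Formula (2), Theorems 3.2(ii) and 3.3(ii), and the remark prove (ii).

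For (iii), reveal $x$. Given $(Y,x)$, the $\lambda_i$ are independent with means $t_i=\tanh((Yx)_i)$. Hence $\mathbb E[(\widehat a^\top\lambda)^2\mid Y,x]\le1+\sum_it_i^2$. Moreover $\mathbb E[t_i^2\mid x]\le\min(1,\|x\|^2+\|x\|^4)\le2\|x\|^2$. By (A.2),

$$\mathbb E(\widehat a^\top\lambda)^2/N\le1/N+2\operatorname{tr}\Gamma\le1/N+CT/\sigma_u^2\to0.\qquad∎$$
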